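# Break Points and Exact Line Search for Gradient Projection with Eigenvalue Bounds and Few Linear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact line search in the gradient projection method requires the projection of an entire ray onto the feasible set. We study this path when the variable is a symmetric $n\times n$ matrix with eigenvalues in $[0,1]$, subject to $k$ linear equations. The path is curved, and its break points, where the number of eigenvalues at a bound changes, can have algebraic degree exponential in $n$. For $k=1$ we show that there are $O(n^5)$ break points for all data, and that $\Omega(n^3)$ can occur. For fixed $k$, orthonormal equations, and any given ray, the number of break points is polynomial in $n$ and $\log(1/\epsilon)$, except for a set of right-hand sides of measure at most $\epsilon$. For fixed $k$, rational data, and a polynomial cost of fixed degree, the search over the whole ray takes time polynomial in the input length and $\log(1/\epsilon)$, with error $\epsilon$ in the cost and in the equations.

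**Mathematics Subject Classifications (2020).** 90C52, 90C22, 90C31, 14P10, 65Y20.

**Key words.** break points, eigenvalue bounds, gradient projection, line search, semidefinite constraints.

## 1. Introduction

Let $\mathbb S^n$ be the space of real symmetric $n\times n$ matrices, with inner product $\langle X,Y\rangle=\operatorname{tr}(XY)$ and the associated norm. Our subject is the problem

$$\min_{X\in\mathcal K} f(X),\qquad \mathcal K=\{X\in\mathbb S^n:\ 0\preceq X\preceq I,\ \mathcal AX=b\},\tag{1}$$

where $\mathcal AX=(\langle A_1,X\rangle,\dots,\langle A_k,X\rangle)$ and $\mathcal K$ is nonempty. Given a feasible $Y_0$ and the direction $D=-\nabla f(Y_0)$, an iteration of gradient projection with exact line search moves to a point of least cost on the path

$$X(\alpha)=P(Y_0+\alpha D),\qquad \alpha\geqslant0,\tag{2}$$

where $P$ is the projection onto $\mathcal K$.

Hager and Park [9] advocate this step for nonconvex problems, because it can reach valleys of $f$ that a local search misses. They show how to trace the path for vectors subject to bounds and one linear equation, which is (1) with $k=1$ and diagonal data. The path is then piecewise linear. It has also been traced for the weighted one-norm ball [3], and it has linearly many break points for the cube and the simplex [8]. For general parametric quadratic programs the number of break points can be exponential [7]. The question behind this work is which feasible sets make exact line search tractable.

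We take up the question for the nonpolyhedral sets (1). With the equation $\operatorname{tr}X=b$ and an integer $b$, the set $\mathcal K$ is the convex hull of the orthogonal projectors of rank $b$ [17]. Its support function is a sum of largest eigenvalues, as in the Donath–Hoffman bound for graph partitioning [5].

The *type* of $X\in\mathcal K$ is the pair $(\dim\ker X,\dim\ker(I-X))$. A *break point* is a value of $\alpha$ at which the type of $X(\alpha)$ is not locally constant. The corresponding notion in parametric semidefinite programming is a transition point [15], and transition points are known to be finite in number [10]. Elimination of variables does not give a useful count. Even for the trace equation and small integer data, a break point can have degree $2^{n/2-1}$ over $\mathbb Q$ (see the Appendix).

We prove the following.

- For fixed $k$, rational data, and a polynomial $f$ of fixed degree, the search over all $\alpha\geqslant0$ takes time polynomial in the input length and $\log(1/\epsilon)$. Here $\epsilon$ is the error allowed in the cost and in the equations (Section 3).
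- For fixed $k$, orthonormal $A_i$, and any given $Y_0$ and $D$, the number of break points is polynomial in $n$ and $\log(1/\epsilon)$ for all $b$ outside a set of measure at most $\epsilon$. No norm or condition number enters the bound (Section 4).
- For $k=1$, the matrix form of the problem in [9], there are $O(n^5)$ break points for all data. For the trace equation and a polynomial $f$ of fixed degree, the cost along the path also has polynomially many valleys (Section 5).
- With the trace equation and a feasible start, there can be $n^3/54-O(n^2)$ break points, which exceeds what diagonal data can produce by a factor of order $n$ (Appendix).

The first two results use Newman's rational approximation of $|t|$ [16]. His construction works on a bounded interval, and we remove that restriction by letting its nodes move with the singular values of the matrix. Section 4 also follows Yomdin's strategy of studying a map through the critical values of semialgebraic approximations [20].

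The third result uses the classical bound on zeros in terms of Wronskians [18]. That bound gives polynomial estimates for sums of powers of polynomials [4, 12], which cover eigenvalue sums of pencils with diagonal blocks of order two. Related Wronskian estimates for Abelian integrals appear in [1]. We prove the version that we need by averaging over bases.

## 2. Structure of the Projection

From now on $Y_0,D\in\mathbb S^n$ are arbitrary, $Y(\alpha)=Y_0+\alpha D$, and $X(\alpha)=P(Y(\alpha))$ for all real $\alpha$. Let $\mathcal B=\{X:0\preceq X\preceq I\}$ and $c(t)=\min\{1,\max\{0,t\}\}$. The projection of $Z$ onto $\mathcal B$ is $c(Z)$, obtained by applying $c$ to the eigenvalues. For $\mu\in\mathbb R^k$, define

$$Z(\alpha,\mu)=Y(\alpha)-\sum_{i=1}^k\mu_iA_i,\qquad F(\alpha,\mu)=\mathcal A\,c(Z(\alpha,\mu)).$$

We call $\mu$ a *multiplier* at $\alpha$ if $F(\alpha,\mu)=b$. The first lemma collects standard facts of the dual approach to projection (compare [14]).

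LEMMA 1. *The following hold for each $\alpha$.*

(a) *If $\mu$ is a multiplier, then $X(\alpha)=c(Z(\alpha,\mu))$.*

(b) *For all $\mu$ and $\nu$,*
$$\|c(Z(\alpha,\mu))-c(Z(\alpha,\nu))\|^2\leqslant-(\mu-\nu)^\top(F(\alpha,\mu)-F(\alpha,\nu)).$$

(c) *If $\mathcal A(\mathcal B)$ contains the ball with center $b$ and radius $\gamma>0$, then a multiplier exists, and every multiplier has norm at most $\sqrt n(\sqrt n+\|Y(\alpha)\|)/\gamma$.*

(d) *In all cases, $X(\alpha)$ is a limit of matrices of the form $c(Z(\alpha,\mu))$.*

*Proof.* On $\mathcal K$, the squared distances to $Y(\alpha)$ and to $Z(\alpha,\mu)$ differ by a constant, which gives (a). Part (b) is the firm nonexpansiveness of the projection onto $\mathcal B$.

In (c), existence follows from the Lagrange multiplier rule. Given a multiplier $\mu\ne0$, choose $X'\in\mathcal B$ with $\mathcal AX'=b-\gamma\mu/\|\mu\|$. The inequality $\langle Z(\alpha,\mu)-X(\alpha),X'-X(\alpha)\rangle\leqslant0$ yields
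$$\gamma\|\mu\|\leqslant\|Y(\alpha)-X(\alpha)\|\,\|X'-X(\alpha)\|\leqslant(\|Y(\alpha)\|+\sqrt n)\sqrt n .$$

For (d), let $X_\rho$ minimize $\|X-Y(\alpha)\|^2+\rho\|\mathcal AX-b\|^2$ over $\mathcal B$. Then $X_\rho=c(Z(\alpha,\mu))$ with $\mu=\rho(\mathcal AX_\rho-b)$, and $X_\rho\to X(\alpha)$ as $\rho\to\infty$. □

Expand $\det(Z(\alpha,\mu)-tI)$ in powers of $t$, and let $q_0(\alpha,\mu)$ be the lowest coefficient that is not the zero polynomial. Define $q_1$ in the same way from $Z-I$. Then $q=q_0q_1$ is a nonzero polynomial of degree at most $2n$.

LEMMA 2. *The polynomial $q$ has the following properties.*

(a) *Where $q\neq0$, the matrix $c(Z(\alpha,\mu))$ is real analytic and has locally constant type.*

(b) *If $b$ is interior to $\mathcal A(\mathcal B)$ and $\beta$ is a break point, then $q(\beta,\mu)=0$ for some multiplier $\mu$ at $\beta$.*

(c) *Let $k=1$, and let $q(\beta,\cdot)$ have no zero in an open interval $J$. If $\partial_\mu F(\beta,\cdot)$ vanishes somewhere in $J$, then $F(\beta,\cdot)$ is constant on $J$.*

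*Proof.* Where $q\ne0$, the multiplicities of $0$ and $1$ as eigenvalues of $Z$ are constant. Hence the numbers of eigenvalues in $(-\infty,0]$, $(0,1)$, and $[1,\infty)$ are locally constant. These three groups stay separated locally, so their spectral projectors $\Pi_{\mathcal L},\Pi_{\mathcal F},\Pi_{\mathcal U}$ are analytic. Since $c(Z)=\Pi_{\mathcal U}+Z\Pi_{\mathcal F}$, (a) follows.

For (b), take $\alpha_i\to\beta$ such that $X(\alpha_i)$ and $X(\beta)$ have different types. By Lemma 1(c), a subsequence of associated multipliers converges to a multiplier $\mu$ at $\beta$. By (a), $q(\beta,\mu)=0$.

For (c), suppose that $\partial_\mu F(\beta,\mu_0)=0$, and write $X=c(Z)$. Lemma 1(b) gives $\partial_\mu X=0$ at $\mu_0$. Differentiating the identities $XZ=ZX$ and $X(I-X)(Z-X)=0$ at $\mu_0$, we obtain
$$XA_1=A_1X,\qquad X(I-X)A_1=0 .$$
Thus $A_1$ preserves the three spectral subspaces at $\mu_0$ and vanishes on the middle one. With respect to these subspaces, $Z(\beta,\mu)$ is block diagonal with a constant middle block. By (a), this block accounts for all eigenvalues in $(0,1)$ throughout $J$. By continuity, the eigenvalues of the other two blocks stay in $(-\infty,0]$ and $[1,\infty)$, respectively. Hence $c(Z(\beta,\cdot))$ is constant on $J$. □

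## 3. Line Search along the Whole Ray

THEOREM 1. *Fix $k$ and $\delta$. Let $A_1,\dots,A_k,b,Y_0,D$ and $\epsilon\in(0,1)$ be rational, with $\mathcal K\neq\emptyset$, and let $f$ be a polynomial of degree at most $\delta$ with rational coefficients. In time polynomial in the bit length of the data and $\log(1/\epsilon)$, one can compute rational $\bar\alpha\geqslant0$ and $\bar\mu$ such that $\bar X=c(Z(\bar\alpha,\bar\mu))$ satisfies*
$$\|\mathcal A\bar X-b\|\leqslant\epsilon\qquad\text{and}\qquad f(\bar X)\leqslant\inf_{\alpha\geqslant0}f(X(\alpha))+\epsilon .$$

By Lemma 1(a), $\bar X$ lies exactly on the projection path for the right-hand side $\mathcal A\bar X$. Neither convexity of $f$ nor a constraint qualification is assumed.

We use these facts about cylindrical algebraic decomposition [2, Chapters 5 and 11]. Given at most $d$ polynomials of degree at most $d$ in a fixed number of variables, there is a decomposition into $d^{O(1)}$ cells on which they all have constant sign. Its projection polynomials have number and degree $d^{O(1)}$. For rational coefficients, the signs and an algebraic sample point in each cell can be computed in polynomial time.

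The main step is to approximate $c(Z)$ uniformly on the whole space of $x=(\alpha,\mu)$. In this section and the next, constants depend on $k$.

LEMMA 3. *For each $\eta\in(0,1)$ there is a continuous map $\widetilde X:\mathbb R^{k+1}\to\mathbb S^n$ with*
$$\|\widetilde X(x)-c(Z(x))\|\leqslant\eta\quad\text{for all }x\in\mathbb R^{k+1}.$$
*Moreover, there are $n^{O(1)}$ polynomials of degree at most $n$ such that, on each set where their signs are fixed, $\widetilde X$ is rational of degree $(n+\log(1/\eta))^{O(1)}$ with a nonvanishing denominator. For rational data, this description can be computed in polynomial time.*

*Proof.* Let $\sigma_1\geqslant\dots\geqslant\sigma_n$ be the singular values of the $2n\times n$ matrix $M(x)$ formed by stacking $I$ on $Z(x)$. They are the numbers $\sqrt{1+\lambda^2}$, where $\lambda$ runs over the eigenvalues of $Z(x)$. We first estimate them without taking square roots.

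Let $e_j(x,x')$ be the sum of the principal minors of order $j$ of $I+Z(x)Z(x')$. By the Cauchy–Binet formula, it is the sum, over all minors of $M$ of order $j$, of the value at $x$ times the value at $x'$. Therefore
$$e_j(x,x')=v(x)^\top\Gamma_j\,v(x'),$$
where $v$ lists the $m\leqslant(n+1)^{k+1}$ monomials of degree at most $n$, and $\Gamma_j$ is positive semidefinite. An $LDL^\top$ factorization of $\Gamma_j$, followed by scaling with powers of two, gives
$$e_j(x,x)=\sum_i d_{ji}\,\ell_{ji}(x)^2,\qquad \tfrac14\leqslant d_{ji}\leqslant1,$$
with at most $m$ polynomials $\ell_{ji}$ of degree at most $n$.

Set $G_0=1$, $G_j=\sum_i|\ell_{ji}|$, and $s_j=G_j/G_{j-1}$. The number $e_j(x,x)$ lies between $(\sigma_1\cdots\sigma_j)^2$ and $2^n(\sigma_1\cdots\sigma_j)^2$, while $e_j(x,x)\leqslant G_j^2\leqslant4m\,e_j(x,x)$. Hence

$$\sigma_j/\Theta\leqslant s_j\leqslant\Theta\sigma_j,\qquad\text{where }\Theta=2^{1+n/2}\sqrt m.\tag{3}$$

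Let $N$ be the least even integer with $2^N\geqslant\max\{4\Theta,5\sqrt n/\eta\}$. For each $x$, define

$$u(t)=\prod_{j=1}^n\prod_{i=-2N}^{N}(t+2^is_j)^N,\qquad\chi(t)=\frac{u(t)}{u(t)+u(-t)},\qquad\psi(t)=\frac{t}{1+(t/2)^N}.\tag{4}$$

The denominators are positive, $0\leqslant\chi\leqslant1$, and $\chi(-t)=1-\chi(t)$. Let $\chi_0$ be the indicator function of $(0,\infty)$. We claim that for every eigenvalue $\lambda$ of $Z(x)$,

$$|\chi(t)-\chi_0(t)|\leqslant3^{-N}\quad\text{if }t\in\{\lambda,\lambda-1\}\text{ and }|t|\geqslant2^{-N}.\tag{5}$$

Indeed, if $\sigma_j=\sqrt{1+\lambda^2}$, then $|t|\leqslant2\sigma_j$ and $\sigma_j\leqslant2+|t|\leqslant2^{N+2}|t|$. By (3), $2^{-2N}s_j\leqslant|t|\leqslant2^Ns_j$. Some node $a=2^is_j$ in (4) therefore satisfies $a/2\leqslant|t|\leqslant a$. Its factor in $u(-|t|)/u(|t|)$ is at most $3^{-N}$, and all other factors lie in $[0,1]$. This proves (5).

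Now put

$$\tilde c(t)=\psi(t)\chi(t)+(1-\psi(t))\chi(t-1),\qquad\widetilde X(x)=\tilde c(Z(x)).\tag{6}$$

The function $\psi$ satisfies $|\psi(t)|\leqslant\min\{|t|,2\}$ everywhere, $|\psi(t)-t|\leqslant2^{-N}$ on $[0,1]$, and $|1-\psi(t)|\leqslant3\cdot2^{-N}$ when $|t-1|<2^{-N}$. If $\chi$ is replaced by $\chi_0$ in (6), the resulting function is within $2^{-N}$ of $c$. At an eigenvalue, (5) and these bounds show that the replacement changes the first term by at most $2^{-N}$ and the second by at most $3\cdot2^{-N}$. Hence
$$\|\widetilde X(x)-c(Z(x))\|\leqslant5\sqrt n\,2^{-N}\leqslant\eta .$$

The $G_j$ are continuous and at least $1$, so $\widetilde X$ is continuous. Where the signs of the $\ell_{ji}$ are fixed, the $G_j$ are polynomials. Clearing denominators and applying Cramer's rule then expresses $\widetilde X$ as a rational map of degree $O(n^3N^2)$. The construction needs only Gaussian elimination, and products and determinants of polynomial matrices in $k+1$ variables. The latter can be computed by interpolation, so the running time is polynomial. □

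We now prove Theorem 1. Compute a rational $a\geqslant\max\{1,\|\mathcal A\|\}$, and a rational $L$ that bounds both $|f|$ and the Lipschitz constant of $f$ within distance $1$ of $\mathcal B$. Apply Lemma 3 with $\eta=\epsilon/(4a+4L+1)$, and let

$$\Omega=\{x:\ \alpha\geqslant0,\ \|\mathcal A\widetilde X(x)-b\|\leqslant2a\eta\}.\tag{7}$$

By Lemma 1(d), each $\alpha\geqslant0$ has a $\mu$ with $\|\widetilde X(\alpha,\mu)-X(\alpha)\|\leqslant2\eta$. This point lies in $\Omega$, so
$$\inf_\Omega f(\widetilde X)\leqslant\inf_{\alpha\geqslant0}f(X(\alpha))+2L\eta .$$

For rational $t$, the set $\{x\in\Omega:f(\widetilde X(x))\leqslant t\}$ is described by polynomially many polynomials of polynomial degree in $k+1$ variables. We can therefore find a point in it, or show that it is empty, in polynomial time. Bisection on $t\in[-L,L]$ yields $\hat x\in\Omega$ whose value is within $\eta$ of the infimum.

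Round $\hat x$ to a rational $\bar x=(\bar\alpha,\bar\mu)$ with $\bar\alpha\geqslant0$ and $\|Z(\bar x)-Z(\hat x)\|\leqslant\eta$. Then $\|\bar X-\widetilde X(\hat x)\|\leqslant2\eta$. The error in the equations is at most $4a\eta$, and the error in the cost is at most $(4L+1)\eta$. Both are at most $\epsilon$. □

*Remark 1.* The same proof applies to a search over $0\leqslant\alpha\leqslant T$. Suppose in addition that the hypothesis of Lemma 1(c) holds and $\epsilon\leqslant\gamma/2$. Parts (b) and (c) of that lemma then give
$$\|\bar X-X(\bar\alpha)\|^2\leqslant4\epsilon\sqrt n\,(\sqrt n+\|Y_0\|+T\|D\|)/\gamma .$$
Thus a nearly optimal step in $[0,T]$ for the unperturbed right-hand side is obtained at an additional cost polynomial in $\log T$ and $\log(1/\gamma)$.

## 4. Break Points for Several Equations

We may discard dependent equations and orthonormalize the rest without changing $\mathcal K$. The set $\mathcal A(\mathcal B)$ of feasible right-hand sides then contains a ball of radius $1/2$ and lies in a ball of radius $\sqrt n$.

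THEOREM 2. *For each $k$ there is a constant $C$ with the following property. Let $A_1,\dots,A_k$ be orthonormal, let $Y_0$ and $D$ be arbitrary, and let $\epsilon\in(0,1)$. For all $b\in\mathcal A(\mathcal B)$ outside a set of Lebesgue measure at most $\epsilon$, the path has at most $C(n+\log(1/\epsilon))^C$ break points on $\mathbb R$.*

For example, $\epsilon=2^{-n}$ gives a polynomial bound outside an exponentially small set. The exceptional set depends on $\mathcal A$, $Y_0$, and $D$. The theorem counts exact changes of type, however small the eigenvalues involved, so its proof needs approximations of every accuracy.

*Proof.* Let $V=\{x\in\mathbb R^{k+1}:q(x)=0\}$, which has dimension at most $k$, and regard $F$ as a map from $V$ to $\mathbb R^k$. Almost every feasible $b$ is interior to $\mathcal A(\mathcal B)$. By Lemma 2(b), it suffices to bound the number of points in $F^{-1}(b)$.

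The map $F$ is Lipschitz, and bounded parts of $V$ have finite $k$-dimensional Hausdorff measure. Hence $F^{-1}(b)$ is countable for almost every $b$ [6, 2.10.11]. We consider only such $b$.

Let $\eta_j=2^{-j}$, and let $F_j:V\to\mathbb R^k$ be the map $\mathcal A\widetilde X$ from Lemma 3 with $\eta=\eta_j$. Then $\|F_j-F\|\leqslant\eta_j$ on $V$. Take a cylindrical decomposition of $\mathbb R^k\times\mathbb R^{k+1}$ adapted to the graph $\{(F_j(x),x):x\in V\}$. There is a bound $d_j=(n+j)^{O(1)}$ such that the decomposition has at most $d_j$ cells, and the nonopen cells of $\mathbb R^k$ lie in the zero set of a nonzero polynomial $Q_j$ of degree at most $d_j$.

The graph has dimension at most $k$, so each of its cells over an open cell of $\mathbb R^k$ is the graph of a continuous map. We conclude:

> (G) If a closed ball $B$ avoids the zeros of $Q_j$, then $F_j^{-1}(B)$ is a disjoint union of at most $d_j$ sets $g(B)$, where $g:B\to V$ is continuous and $F_j\circ g$ is the identity. These sets are compact and connected, and they are the components of $F_j^{-1}(B)$.

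Wongkew's theorem [19] implies the following. In a ball of radius $R\geqslant1$ in $\mathbb R^k$, the points within distance $\rho\leqslant1$ of the zeros of a nonzero polynomial of degree $d$ have measure $O((dR)^k\rho)$. Hence, for $j_0\geqslant4$, the feasible $b$ that lie within $9\eta_j$ of a zero of $Q_j$ for some $j\geqslant j_0$ have measure
$$O\Big(\sum_{j\geqslant j_0}(d_j\sqrt n)^k\,2^{-j}\Big).$$
This is at most $\epsilon$ for a suitable $j_0=O(1+\log(n/\epsilon))$.

Fix $b$ outside this set. For $j\geqslant j_0$, define
$$U_j=\{x\in V:\|F_j(x)-b\|\leqslant3\eta_j\},\qquad U_j^+=\{x\in V:\|F_j(x)-b\|\leqslant9\eta_j\}.$$
Since $\|F_j-F_{j+1}\|\leqslant3\eta_{j+1}$ and $\|F_j-F\|\leqslant\eta_j$, we have

$$U_{j+1}\subset U_j\subset U_{j+1}^+,\qquad F^{-1}(b)=\bigcap_{j\geqslant j_0}U_j.\tag{8}$$

By (G), distinct components of $U_{j+1}$ lie in distinct components of $U_{j+1}^+$. By (8), they also lie in distinct components of $U_j$.

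Suppose that two points of $F^{-1}(b)$ lie in one component of $U_{j_0}$. By induction, they lie in one component of $U_j$ for every $j\geqslant j_0$. These components are nested, compact, and connected, so their intersection is a connected subset of $F^{-1}(b)$. Since $F^{-1}(b)$ is countable, the two points coincide. Thus $F^{-1}(b)$ has at most $d_{j_0}$ points. □

## 5. Break Points for One Equation

With one equation, no right-hand side has to be excluded. We write $A$ for $A_1$.

THEOREM 3. *Let $k=1$. For all $A,b,Y_0,D$ with $\mathcal K\ne\emptyset$, there is a set of $O(n^5)$ real numbers outside which $X(\cdot)$ is real analytic and has locally constant type. The implied constant is absolute.*

We will count the zeros of $F-b$ along the plane curve $q=0$. Although this function can have exponential algebraic degree, it is a sum of $O(n)$ branches of functions of low degree.

Let $\Sigma\subset\mathbb C$ be finite. A *system* is a finite indexed family of branches of algebraic functions of $\alpha$, divided into *blocks*, with two properties:

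- The branches continue holomorphically along every path in $\mathbb C\setminus\Sigma$.
- Continuation along a loop acts on the family by a permutation of the indices that carries blocks onto blocks.

Near a point $z\in\mathbb C\cup\{\infty\}$, each branch $g$ is a Puiseux series in $\alpha-z$, or in $1/\alpha$ if $z=\infty$. Let $v_z(g)$ be its order, and let $h_z(g)=\max\{0,-v_z(g)\}$. Define $H$ to be the sum of $h_z(g)$ over all $z$ and all members $g$. Define $S$ to be the number of pairs $(z,g)$, with $z$ finite, for which $g$ is not a power series at $z$. The family is always continued as a whole, so $H$ and $S$ do not depend on the paths used. We also fix one continuation to each component of $\mathbb R\setminus\Sigma$.

LEMMA 4. *Suppose that the blocks of a system have at most $r$ members. For $i=1,\dots,t$, let $J_i\subset\mathbb R\setminus\Sigma$ be an open interval, let $E_i$ be a block whose members are real on $J_i$, and let $\varphi_i\not\equiv0$ be a real linear combination of these members on $J_i$. Assume that intervals attached to the same block are disjoint. Then the $\varphi_i$ have at most $rt+3r(H+rS)$ zeros in total.*

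*Proof.* A *basis* of a block will mean an ordered selection $B=(g_1,\dots,g_p)$ of its members that is a basis of their span. Let $W_l=W_l(B)$ be the Wronskian of $g_1,\dots,g_l$, with $W_0=1$. No $W_l$ vanishes identically. Write $\nu(\cdot)$ for the number of distinct zeros in $J_i$. For every basis of $E_i$,

$$\nu(\varphi_i)\leqslant r+3\sum_{l=1}^p\nu(W_l).\tag{9}$$

This is a weak form of the inequalities in [12, 18], and we recall the argument. Let $R_l$ be the Wronskian of $g_1,\dots,g_l,\varphi_i$, with $R_0=\varphi_i$. Jacobi's identity reads $(R_{l-1}/W_l)'=W_{l-1}R_l/W_l^2$. If $R_l\not\equiv0$, Rolle's theorem, applied between the zeros of $W_l$, gives
$$\nu(R_{l-1})\leqslant1+2\nu(W_l)+\nu(W_{l-1})+\nu(R_l).$$
For the first $l$ with $R_l\equiv0$, the function $R_{l-1}$ is a nonzero multiple of $W_l$. Adding the inequalities gives (9).

A single basis may give a poor bound in (9), so we average over all of them. Let $\mathcal S(E)$ be the set of bases of a block $E$. Fix $l$, and let $M$ be a common multiple of the numbers $|\mathcal S(E)|$. Form the product
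$$\Phi=\prod_E\ \prod_{B\in\mathcal S(E)}W_l(B)^{M/|\mathcal S(E)|},$$
where $E$ runs over the blocks whose span has dimension at least $l$. Continuation preserves linear independence, so it permutes the factors. Hence $\Phi$ is a nonzero rational function, and its orders on $\mathbb C\cup\{\infty\}$ sum to zero.

In the column of $W_l(B)$ belonging to $g$, all entries have order at least $-h_z(g)$ if $z=\infty$ or $g$ is a power series at $z$. Otherwise they have order at least $-h_z(g)-(l-1)$. The orders of $\Phi$ on $\Sigma\cup\{\infty\}$ therefore sum to at least $-M(H+rS)$. It follows that

$$\sum_{z\in\mathbb C\setminus\Sigma}\ \sum_E\frac1{|\mathcal S(E)|}\sum_{B\in\mathcal S(E)}v_z(W_l(B))\leqslant H+rS,\tag{10}$$

where every term is nonnegative. Average (9) over $\mathcal S(E_i)$, sum over $i$, and apply (10) for $l=1,\dots,r$. The disjointness assumption ensures that no term of (10) is used twice. □

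We also need an observation about colliding branches. Suppose that finitely many distinct Puiseux series of nonnegative order are permuted by a turn around $z$. A series whose value at $z$ is shared with no other is fixed by the turn, so it is a power series. If exactly $e\geqslant2$ series share a value, then each belongs to a cycle of length at most $e$, and so differs from that value by a term of order at least $1/e$. Their differences, taken over ordered pairs, have total order at least $e-1\geqslant e/2$. Thus:

> (C) The number of series that share their value at $z$ with another is at most twice the total order at $z$ of all the differences.

We now prove Theorem 3.

*The boundary case.* Suppose that $b$ is an endpoint of the interval $\mathcal A(\mathcal B)$, which includes the case $A=0$. Then
$$X(\alpha)=\Pi+U\,c(U^\top Y(\alpha)U)\,U^\top ,$$
where the columns of $U$ are an orthonormal basis of $\ker A$, and $\Pi$ projects onto the positive or the negative eigenspace of $A$. Lemma 2(a), applied to the pencil $U^\top Y(\alpha)U$, gives at most $2n$ exceptional points. We assume from now on that $b$ is interior.

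*The system.* Let $\tilde q$ be the product of the distinct real irreducible factors of $q$ that involve $\mu$. It has at most $2n$ root branches $\mu_j(\alpha)$. Put $Z_j=Z(\alpha,\mu_j(\alpha))$, let $\lambda_{ji}$ be the distinct eigenvalue branches of $Z_j$, and define

$$P_{ji}=\prod_{l\ne i}\frac{Z_j-\lambda_{jl}I}{\lambda_{ji}-\lambda_{jl}}.\tag{11}$$

Block $j$ consists of the constant $1$ and the functions $\operatorname{tr}(AP_{ji})$ and $\lambda_{ji}\operatorname{tr}(AP_{ji})$ for all $i$. Continuation permutes these blocks, and each has at most $r=2n+1$ members.

*The bound on $H$.* Let $\pi_{zj}=\max\{h_z(\alpha),h_z(\mu_j)\}$. By Gauss's lemma, the total pole order of the roots $\mu_j$ is at most the degree of $\tilde q$ in $\alpha$. Hence $\sum_{z,j}\pi_{zj}\leqslant4n$. The entries and eigenvalues of $Z_j$ have order at least $-\pi_{zj}$, so every term of
$$\kappa_{zj}=\sum_{i\ne l}\big(v_z(\lambda_{ji}-\lambda_{jl})+\pi_{zj}\big)$$
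is nonnegative. The product of all the differences $\lambda_{ji}-\lambda_{jl}$ is a nonzero rational function, whose orders sum to zero. Therefore

$$\sum_{z,j}\kappa_{zj}\leqslant n^2\sum_{z,j}\pi_{zj}\leqslant4n^3.\tag{12}$$

By (11), the pole orders of the $P_{ji}$ at $z$, summed over $i$, are at most $\kappa_{zj}$. Hence $H\leqslant8n^3+4n^2$.

*The bound on $S$.* First count the pairs $(z,j)$, with $z$ finite, for which $\mu_j$ is not a power series. The zeros of the leading coefficient of $\tilde q$ in $\mu$ account for at most $4n^2$ pairs. The resultant of $\tilde q$ and $\partial_\mu\tilde q$ has degree at most $4n^2$, so by (C) there are at most $8n^2$ others. These pairs contribute at most $24n^3$ to $S$.

For any other pair, $\pi_{zj}=0$, and a turn around $z$ permutes the $\lambda_{ji}$ with $j$ fixed. If $\lambda_{ji}$ shares its value at $z$ with no other of these branches, then $\lambda_{ji}$ and $P_{ji}$ are bounded and fixed by the turn, so they are power series. By (C) and (12), the remaining members contribute at most $16n^3$. Thus $S\leqslant40n^3$.

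*The set $\Sigma$.* We put into $\Sigma$:

- the zeros of the leading coefficient, of the resultant, and of the factors of $q$ that do not involve $\mu$;
- the points where two eigenvalue branches of one $Z_j$ meet;
- the points where a branch $\lambda_{ji}$ takes the value $0$ or $1$ without being identically equal to it.

There are $O(n^2)$ points of the first kind and, by (C) and (12), $O(n^3)$ further points of the second. The product of the nonzero branches $\lambda_{ji}$ is rational with at most $4n^2$ poles, and so is the product of the nonzero branches $\lambda_{ji}-1$. This gives $O(n^2)$ further points of the third kind. Hence $|\Sigma|=O(n^3)$, and all members of the system are holomorphic off $\Sigma$.

*The zeros.* On a component $J$ of $\mathbb R\setminus\Sigma$, each $\mu_j$ is real everywhere or nowhere. If it is real, then $Z_j$ is real symmetric, the $P_{ji}$ are its spectral projectors, and block $j$ is real. Each $\lambda_{ji}$ stays in one of $(-\infty,0]$, $(0,1)$, and $[1,\infty)$. Thus $c(Z_j)$ is analytic with constant type on $J$, and
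$$\varphi_j(\alpha)=F(\alpha,\mu_j(\alpha))-b=\sum_ic(\lambda_{ji})\operatorname{tr}(AP_{ji})-b$$
is a real linear combination of the members of block $j$.

There are $O(n^4)$ such pairs $(J,j)$. By Lemma 4, the functions $\varphi_j$ that do not vanish identically have $O(n^5)$ zeros in total. Remove these zeros and $\Sigma$ from $\mathbb R$, and let $J'$ be one of the remaining intervals.

*The path on $J'$.* If some $\varphi_j$ vanishes identically on $J'$, then $X(\alpha)=c(Z_j)$ by Lemma 1(a), and we are done. Otherwise each $\varphi_j$ has a constant nonzero sign. By Lemma 1(b), $F(\alpha,\cdot)$ is nonincreasing. For all $\alpha\in J'$, the multipliers therefore lie strictly between the same two consecutive real roots $\mu_j(\alpha)$, where $\pm\infty$ are allowed as endpoints. This region is connected and $q\neq0$ on it, so the type of $X(\alpha)$ is constant on $J'$.

If $\partial_\mu F$ vanished at a multiplier, Lemma 2(c) would give $F(\alpha,\cdot)=b$ all the way to both endpoints. This is impossible at a finite endpoint, where $\varphi_j\ne0$. It is also impossible at an infinite endpoint, because the multipliers are bounded. The implicit function theorem now provides an analytic multiplier near each point of $J'$, so $X(\cdot)$ is analytic there. □

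For the trace equation we can also count the valleys that the line search has to compare.

THEOREM 4. *Let $k=1$ and $A=I$, and let $f$ be a polynomial of degree $\delta\geqslant1$. Then $\mathbb R$ can be divided into $O(n^{6\delta+2})$ intervals, on each of which $f(X(\alpha))$ is constant or strictly monotone. The implied constant depends only on $\delta$.*

*Proof.* We may assume that $0<b<n$, since otherwise $\mathcal K$ is a point. Let $\lambda_i$ be the distinct eigenvalue branches of $Y(\alpha)$, with multiplicities $m_i$, and define $P_i$ as in (11). The estimates above apply with the single branch $\mu=0$. They show that the set $\Sigma$ where two $\lambda_i$ meet has at most $n^2$ points, that each $P_i$ has total pole order at most $n^2$, and that each $\lambda_i$ has total pole order at most $1$.

Remove $\Sigma$ and the exceptional set of Theorem 3. On each of the $O(n^5)$ remaining intervals there are fixed index sets $\mathcal U$ and $\mathcal F$ with
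$$X(\alpha)=\sum_{i\in\mathcal U}P_i+\sum_{i\in\mathcal F}(\lambda_i-\mu)P_i,\qquad\mu=\frac{\sum_{\mathcal F}m_i\lambda_i+\sum_{\mathcal U}m_i-b}{\sum_{\mathcal F}m_i},$$
where $\mu$ is needed only if $\mathcal F\ne\emptyset$. Thus $X(\alpha)$ is a combination, with constant real coefficients, of the at most $2n^2$ matrices $P_i$ and $\lambda_lP_i$.

Write $f(X)=\sum_{d\leqslant\delta}T_d(X,\dots,X)$ with real multilinear forms $T_d$. Evaluate each $T_d$, $d\geqslant1$, on all tuples of these matrices, and differentiate in $\alpha$. The resulting functions form a system with one block of size $r=O(n^{2\delta})$. They are real on $\mathbb R\setminus\Sigma$, and both $H$ and $S$ are $O(rn^2)$. On each interval, their span contains the derivative of $f(X(\alpha))$. By Lemma 4, this derivative has $O(rn^5+r^3n^2)=O(n^{6\delta+2})$ zeros in total on the intervals where it does not vanish identically. □

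## 6. Conclusions

For a fixed number of equations and a polynomial cost of fixed degree, the line search of Theorem 1 is carried out as follows.

### 6.1. LINE SEARCH ALGORITHM

1. Compute the polynomials $e_j(x,x')$, and factor their coefficient matrices to obtain the $\ell_{ji}$.
2. List the sign patterns of the $\ell_{ji}$. For each pattern, form the rational map $\widetilde X$ from (4) and (6).
3. By bisection on the cost, find a nearly minimizing point of $f(\widetilde X)$ on the set (7).
4. Round this point to $(\bar\alpha,\bar\mu)$, and take $c(Z(\bar\alpha,\bar\mu))$ as the result.

The procedure establishes a complexity bound. Its exponent is large, and we make no claim about its practical speed.

Three questions remain open. For one equation, the worst-case number of break points lies between orders $n^3$ and $n^5$. For $k\geqslant2$, we do not know whether the exceptional set in Theorem 2 can be removed. Finally, we have bounded the number of valleys only for the trace equation.

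## 7. Appendix: Lower Bounds for the Trace Equation

When $k=1$ and the data are diagonal, the curve $q=0$ consists of at most $2n$ lines, and each $\varphi_j$ is piecewise linear with $O(n)$ pieces. The last step in the proof of Theorem 3 then gives $O(n^2)$ break points. Matrices allow more.

THEOREM A1. *For $n\geqslant6$ and $A=I$, there are an integer $b$, a feasible $Y_0$, and a direction $D$ for which the path has at least $n^3/54-O(n^2)$ break points in $(0,\infty)$.*

*Proof.* Let $\ell=2\lfloor n/6\rfloor$, $s=n-2\ell$, and $b=\ell$. Consider real polynomials $p(\alpha,\lambda)$ of total degree $\ell$ in which $\lambda^\ell$ has coefficient $1$. Call $p$ *strict* if $p(\alpha,\cdot)$ has $\ell$ distinct real roots for every real $\alpha$, and the same holds for the top homogeneous part of $p$ at $\alpha=1$. By the Helton–Vinnikov theorem [11], in the form given in [13], every strict $p$ equals $\det(\lambda I-L(\alpha))$ for an affine map $L:\mathbb R\to\mathbb S^\ell$.

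Strictness is an open condition, by homogenization and compactness. It holds for $\prod_{i=1}^{\ell/2}(\lambda^2-i^2(1+\alpha^2))$. Irreducible polynomials are dense, so we can choose $p$ strict and irreducible. By adding an affine function of $\alpha$ to the roots and then scaling them, we arrange that:

- at $\alpha=0$, all roots lie in $(0,\frac12)$;
- on a compact interval $J\subset(0,\infty)$ around $1$, the largest root $\theta(\alpha)$ lies in $(\rho,\frac12)$ and the others lie in $(-\frac12,-\rho)$, for some $\rho\in(0,\frac14)$.

The polynomials $w(\alpha,\lambda)$ of degree at most $\ell-2$ form a space of dimension $M=\ell(\ell-1)/2$. Since $p$ is irreducible, no nonzero $w$ vanishes on the graph of $\theta$ over $J$. Hence there are points $\alpha_1<\dots<\alpha_M$ in $J$ and such a $w$ with $w(\alpha_i,\theta(\alpha_i))=(-1)^i$.

For small $\epsilon>0$, the polynomial $\tilde p=p+\epsilon w$ is strict, has the two properties listed above, and has the same sum of roots as $p$. Its largest root $\tilde\theta$ satisfies
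$$\Delta:=\theta-\tilde\theta=\epsilon\,\frac{w(\alpha,\theta)}{\partial_\lambda p(\alpha,\theta)}+O(\epsilon^2),\qquad\partial_\lambda p(\alpha,\theta)>0 .$$
Fix $\epsilon$ so small that $|\Delta|<\rho$ on $J$ and the signs of $\Delta(\alpha_i)$ alternate.

Let $L$ and $\tilde L$ represent $p$ and $\tilde p$. For small $\eta>0$, set
$$Y(\alpha)=L(\alpha)\oplus(I-\tilde L(\alpha))\oplus\operatorname{diag}(\eta\alpha,2\eta\alpha,\dots,s\eta\alpha).$$
Then $Y(0)\in\mathcal B$ and $\operatorname{tr}Y(0)=\ell$, so the start is feasible. For $\alpha\in J$ and $|\mu|\leqslant\rho$,
$$F(\alpha,\mu)-b=\Delta(\alpha)-2\mu+\sum_{j=1}^s\max\{0,j\eta\alpha-\mu\}.$$
For small $\eta$, this function has a unique zero $\mu(\alpha)\in(-\rho,\rho)$. The zero is continuous in $\alpha$ and tends to $\Delta(\alpha)/2$ as $\eta\to0$. Fix $\eta$ so small that $\mu(\alpha_i)$ is alternately negative and larger than $s\eta\alpha_i$. On $J$ we have
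$$\operatorname{rank}X(\alpha)=\ell+1+|\{j:j\eta\alpha>\mu(\alpha)\}| .$$

For each $j$, the set where $j\eta\alpha>\mu(\alpha)$ has a boundary point in every interval $(\alpha_i,\alpha_{i+1})$. At such a point $\mu(\alpha)=j\eta\alpha$, so the comparisons for the other indices are locally constant. These points are therefore distinct break points. Their number is $s(M-1)=n^3/54-O(n^2)$. □

*Remark A1.* The following example has a break point of exponential degree. Take the first $s\geqslant2$ primes $p_i\equiv1\pmod 4$, and write $p_i=u_i^2+v_i^2$ with integers $u_i,v_i$. Put $\tau=\sum_i\sqrt{p_i}$ and $R=\lfloor\tau\rfloor+1$. Let $n=2s+2$, $A=I$, $b=1$, $Y_0=\operatorname{diag}(0,\dots,0,1)$, and
$$D=\bigoplus_{i=1}^s\begin{pmatrix}u_i&v_i\\v_i&-u_i\end{pmatrix}\oplus\operatorname{diag}(0,-R).$$
Near $(\alpha,\mu)=(1/\tau,0)$ we have $F=\alpha\tau-s\mu+\max\{0,-\mu\}$. The multiplier therefore has the sign of $\alpha\tau-1$, and the rank of $X(\alpha)$ drops from $s+1$ to $s$ at $\alpha=1/\tau$. This number has degree $2^s=2^{n/2-1}$ over $\mathbb Q$.
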